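# Exact Vehicle Routing on Trees with Polynomial Edge Lengths: the Exponent Q/2 Is Asymptotically Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact algorithms for the Capacitated Vehicle Routing Problem on Trees (TCVRP) with $n$ vertices, integer weights and capacity $Q$. For fixed $Q$, the problem is solved with $O(n^{\lceil Q/2\rceil})$ arithmetic operations on paths, and in time $n^{Q/2+O(1)}$ on trees with polynomially bounded integer lengths. Under the Strong Exponential Time Hypothesis (SETH), for every sufficiently large fixed $Q$, time $O(n^{Q/2-5\sqrt Q})$ is impossible, even on a path with unit lengths. The problem on such paths is also W[1]-hard with parameter $Q$. Both hardness results apply to deciding whether the bin packing lower bound is attained, on instances where all the associated bin packing problems are trivial. Finally, under SETH, the known exponent $O(wQ)$ for graphs of treewidth $w$ is optimal up to a constant factor.

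**Key words:** vehicle routing, trees, bin packing, exact algorithms, parameterized complexity.

---

Consider a connected graph on vertices $v_1,\dots,v_n$, with a depot at $v_1$ and nonnegative integer edge lengths $\ell_{ij}\le L$, where $L\ge1$. Vertex $v_i$ has a weight $q_i\in\{0,\dots,Q\}$, with $q_1=0$, and is a *customer* if $q_i>0$. In the capacitated vehicle routing problem (CVRP), the customers are partitioned into sets of weight at most $Q$, and each set is collected by a closed walk through the depot. The fleet is unlimited, and $z^*$ denotes the least total length. The TCVRP is the case where the graph is a tree. On a path, it is the problem of minimizing makespan on a batch machine with unequal job sizes (Uzsoy 1994).

Labbé, Laporte and Mercure (1991) introduced the TCVRP in order to exploit the tree in an exact algorithm. Let $V_j$ be the vertex set of the subtree rooted at $v_j$, and let $b(V_j)$ be the number of bins of size $Q$ that its weights require. Their branch and bound method rests on the inequality

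$$z^*\ \ge\ \underline z=2\sum_{(v_i,v_j)} b(V_j)\,\ell_{ij},$$

where the sum is over the edges and $v_i$ is the parent of $v_j$. They proved that $z^*\le2\underline z$. In their experiments, with $Q=100$, the bound was usually within a few percent of the optimum on the instances solved. This raises a natural question: is routing on a tree essentially no harder than packing its subtrees? Bin packing can be solved in time $f(Q)\,n^{O(1)}$ by integer programming in fixed dimension (Lenstra 1983), and one could hope for the same here.

Most later work concerns approximation. Mathieu and Zhou (2022, 2023) obtained an approximation scheme for identical weights and a ratio of $3/2+\varepsilon$ for general weights. Cohen-Addad et al. (2020) gave a fixed-parameter approximation scheme for bounded capacity and treewidth. The closest earlier results are exact dynamic programs. Becker, Klein and Saulpic (2018) solve the CVRP on graphs of treewidth $w$ in time $n^{O(wQ)}$. Döring et al. (2025) also give a polynomial algorithm for fixed treewidth and capacity, and their classification leaves open whether the problem is fixed-parameter tractable in these two parameters. The classical hardness proofs for trees come from bin packing and need an unbounded capacity, so they do not decide this question.

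We answer both questions in the negative, under standard complexity assumptions, and determine the exponent of $n$ up to lower order terms. For $Q\ge49$, define

$$k(Q)=\max\{(K-3)(M-2):\ K\ge4,\ M\ge5,\ 2(K+1)M-1\le Q\},$$

where $K$ and $M$ are integers. We shall see that $k(Q)>Q/2-5\sqrt Q$. The results are the following.

(i) The TCVRP can be solved in time $2^{O(Q)}n^{\lceil Q/2\rceil+2}L\log^{O(1)}(nL)$.

(ii) Under SETH, for fixed $Q\ge49$ and $\varepsilon>0$, one cannot decide whether $z^*=\underline z$ in time $O(n^{k(Q)-\varepsilon})$. This holds on paths with unit lengths in which each $b(V_j)$ is just the number of weights of $V_j$ exceeding $Q/2$.

(iii) The same decision problem is W[1]-hard with parameter $Q$. It is NP-hard for each fixed $Q\ge49$ if repeated customers are counted in binary.

(iv) Under SETH, for fixed $w\ge1$, $Q\ge49$ and $\varepsilon>0$, the CVRP on planar graphs of treewidth at most $w$ cannot be solved in time $O(n^{wk(Q)-\varepsilon})$, even if all customers have weight 1.

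Thus, under SETH, the best exponent on trees with polynomially bounded lengths is $(\frac12+o(1))Q$. For trees with arbitrary lengths, we only locate it between $k(Q)$ and $Q+O(1)$.

Section 1 gives the algorithm. Section 2 shows that the vehicles on a path can execute a simple kind of nondeterministic program. Section 3 uses such programs to prove (ii) and (iii), and section 4 proves (iv).

## 1. Exact algorithm

Like the heuristic of Labbé, Laporte and Mercure, our algorithm combines weights while moving them towards the depot. Like the algorithm of Becker, Klein and Saulpic, it records how many loads there are of each weight. We show that half of these numbers suffice, and that they can be stored in an additive form.

A *configuration* $C$ is a partition of the customers into *loads* of weight at most $Q$, each placed at a vertex. Initially each customer is a load at its own vertex. Regarding loads as indivisible weights makes $C$ a TCVRP instance, with optimal value $z(C)$. There are two operations:

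- *merging* two loads of total weight at most $Q$ at the same vertex, at no cost;
- *lifting* all loads at $v_j$ to its parent $v_i$, at a cost of $2\ell_{ij}$ per load.

Once all loads are at the depot, they define a solution whose length is at most the cost paid.

The next statement extends a familiar dominance rule for bin packing (see Martello and Toth 1990).

**Proposition 1 (complementary loads).**
Merging two loads at the same vertex whose weights sum to $Q$ does not increase $z(C)$.

**Proof.**
Suppose that an optimal solution puts the two loads, located at $v$, on different vehicles. The other loads of these two vehicles weigh at most $Q$ in total. Give those to the second vehicle, and give the complementary loads to the first. Every edge between $v$ and the depot was already used by both vehicles. Any other edge is now used by at most one of them, and only if one of them used it before. □

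Call a set of loads *reduced* if no two of their weights sum to $Q$, and call a load *partial* if its weight is less than $Q$. Let $h=\lceil Q/2\rceil-1$. If a set contains $x_r$ loads of weight $r$, its *signature* is

$$\sigma=(x_1-x_{Q-1},\ \dots,\ x_h-x_{Q-h}),$$

with the extra coordinate $x_{Q/2}\bmod 2$ when $Q$ is even. Signatures add under disjoint union, and merging complementary loads does not change them.

The signature of a reduced set determines the weights of its partial loads. If the set consists of all customers of $V_j$, the total weight then determines the number of full loads. The number of loads is therefore a known function $N_j(\sigma)$.

Process the vertices with children before parents, and compute a table $F_j$ for $v_j$ in three steps.

**Step 1. The weight at $v_j$.** Set $F_j(\sigma):=0$ for the signature of the initial load at $v_j$ (the zero signature if $q_j=0$), and $F_j(\sigma):=\infty$ otherwise.

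**Step 2. Loads from the children.** For each child $v_u$ in turn, replace $F_j$ by the table

$$\sigma\mapsto\min_{\sigma'+\sigma''=\sigma}\{F_j(\sigma')+F_u(\sigma'')+2\ell_{ju}N_u(\sigma'')\}.$$

**Step 3. Further merges.** Scan the signatures $\sigma$ in decreasing order of their number of partial loads. For any two of these loads with total weight less than $Q$, let $\sigma'$ be the signature after merging them, and set $F_j(\sigma'):=\min\{F_j(\sigma'),F_j(\sigma)\}$. Only the pair of weights matters, and $\sigma'$ comes later in the scan.

**Proposition 2 (upper bound on the running time).**
We have $z^*=\min_\sigma F_1(\sigma)$. An optimal solution can be found

(a) on a path, with $2^{O(Q)}n^{\lceil Q/2\rceil}$ arithmetic operations;

(b) on a tree, in time $2^{O(Q)}n^{\lceil Q/2\rceil+2}L\log^{O(1)}(nL)$;

(c) on a tree, with $2^{O(Q)}n^{Q}$ arithmetic operations, whatever the lengths.

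**Proof.**
By induction, $F_j(\sigma)$ is the least cost of gathering the customers of $V_j$ at $v_j$ as a reduced set with signature $\sigma$, under the following rule. Each vertex first receives the loads of all its children, and afterwards complementary loads there are merged whenever they occur. Hence $\min F_1\ge z^*$.

For the converse, we follow this rule without ever increasing the sum of $z(C)$ and the cost paid. This sum is initially $z^*$. At $v_j$, first merge complementary loads, as Proposition 1 allows. Then consider an optimal solution of the current configuration. If two loads at $v_j$ share a vehicle, merge them, which leaves $z(C)$ unchanged, and repeat the procedure. Otherwise the loads at $v_j$ are on distinct vehicles. Since no load remains below $v_j$, lifting them lowers $z(C)$ by at least the amount paid. On reaching the depot, we have paid at most $z^*$.

There are at most $R=2(2n+1)^h$ signatures. Step 3 takes $Q^{O(1)}R$ operations per vertex. For the first child, Step 2 only shifts a table. This proves (a), since the two sides of the depot can be solved separately. For other children, Step 2 takes $Q^{O(1)}R^2$ operations, which gives (c) because $2h+1\le Q$.

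For (b), note that every finite cost is at most $2n^2L$. Represent each of the two tables in Step 2 by a polynomial with one monomial per finite entry. The exponents of this monomial are the coordinates of the signature, shifted to be nonnegative, and the cost. The minima can be read from the product of the two polynomials, taking the parity exponent modulo 2. The product has $O((4n+1)^hn^2L)$ possible monomials, and Kronecker substitution with fast multiplication computes it in nearly linear time. There are $n-1$ products. An optimal solution is recovered by tracing back through the tables. □

## 2. Programs executed on a path

Fix integers $K\ge4$, $M\ge5$ and $Q\ge2(K+1)M-1$. A *table* has rows $X_0,\dots,X_{K-1}\in\mathbb Z^{M-1}$, all initially zero. Its columns are numbered $1,\dots,M-1$. Write $e_j$ for a unit vector and $[j,j']=e_j-e_{j'}$. A *program* is a sequence of instructions of two kinds.

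- $\mathrm{Send}(i\to i',[j,j'],N)$, where $i\ne i'$, $j\ne j'$ and $N\ge0$: choose an integer $\delta\in[0,N]$, subtract $\delta[j,j']$ from $X_i$, and add it to $X_{i'}$.
- $\mathrm{Test}(i,y)$, where $y$ is an integer vector whose coordinates sum to zero: require $X_i=y$, then reset $X_i$ to zero.

A *run* is a choice of all the values $\delta$. It *succeeds* if it passes every test. A program is *closed* if each row is tested after the last Send involving it, and the vectors $y$ of all tests sum to zero.

We turn a closed program into a routing instance. The idea that tables with prescribed line sums can encode integer programs is due to De Loera and Onn (2006), and the weights below follow the pattern of numerical matching reductions (Garey and Johnson 1979). What matters here is that the weights stay bounded, and that the order of the customers enforces the tests.

There are three kinds of customers, called *items*:

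| item | weight |
|---|---|
| column item $j$ | $Q-KM-j$ |
| row item $i$ | $(K-i)M$ |
| cell item $(i,j)$ | $iM+j$ |

A column item $j$, a row item $i$ and a cell item $(i,j)$ form a *matched triple*, of weight exactly $Q$. The column items are precisely the items heavier than $Q/2$.

**Proposition 3 (rigidity).**
Suppose there are $m$ items of each kind, with total weight $mQ$. Then every packing into $m$ bins consists of matched triples.

**Proof.**
Every bin is full and holds exactly one column item, say $j$. Its other items weigh $KM+j$. This is not a multiple of $M$, so every bin holds a cell item, and by counting exactly one. A cell item weighs less than $KM$, so every bin also holds a row item, again exactly one. If these are the cell item $(i',j')$ and the row item $i$, then $(i'-i)M=j-j'$. Hence $i'=i$ and $j'=j$. □

Associate with row $i$ a *baseline* vector $B_i$, initially zero, which does not depend on the run. Read the program in order and build a list of items.

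- For $\mathrm{Send}(i\to i',[j,j'],N)$, append $N$ column items $j$ and $N$ column items $j'$, followed by $N$ row items $i$ and $N$ row items $i'$. Add $Ne_j$ to $B_i$ and $Ne_{j'}$ to $B_{i'}$.
- For $\mathrm{Test}(i,y)$, append $(B_i+y)_j$ cell items $(i,j)$ for each $j$. Reset $B_i$ to zero.

A Send with choice $\delta$ increases $B_i+X_i$ and $B_{i'}+X_{i'}$ by

$$(N-\delta)e_j+\delta e_{j'}\qquad\text{and}\qquad \delta e_j+(N-\delta)e_{j'},\tag{1}$$

respectively. So $B_i+X_i\ge0$ at all times. If $B_i+y$ has a negative coordinate at some test, no run succeeds and the reductions below answer "no" at once. We assume that this does not happen.

Place the items on a path with unit lengths, one per vertex, with the depot at one end and the **first item farthest from the depot**. The path has $n=1+6\sum N$ vertices, the sum being over all Sends. Let $z_0$ be twice the sum of the distances from the column items to the depot.

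**Proposition 4 (simulation).**
(a) For a closed program, $z^*\ge z_0$, with equality if and only if some run succeeds.

(b) Suppose also that the program consists of a *body* followed only by tests, and that some run passes all tests of the body. Then each $b(V_j)$ equals the number of weights of $V_j$ exceeding $Q/2$, and $\underline z=z_0$.

**Proof.**
Since the program is closed, the cell items of row $i$ are as numerous as the row items $i$, and the cell items of column $j$ are as numerous as the column items $j$. Disregarding order, the whole list can therefore be divided into $m=2\sum N$ matched triples. In particular, Proposition 3 applies.

(a) Column items need distinct vehicles, so $z^*\ge z_0$. A solution has length $z_0$ exactly when it uses $m$ vehicles and, on each of them, the column item is listed first. By Proposition 3, each vehicle then carries a matched triple.

Suppose that a run succeeds. Pair the row items of each Send with its column items, so that the two vectors in (1) count, by column, the pairs of row $i$ and of row $i'$. Then $B_i+X_i$ counts the pairs of row $i$ still waiting for a cell item. At $\mathrm{Test}(i,y)$ this vector equals $B_i+y$, so the cell items of the test complete exactly these pairs. We obtain a solution of length $z_0$.

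Conversely, take a solution of length $z_0$. The row items of the first Send must travel with column items listed before them. These are the column items of the same Send, and the two sets have equal size. By induction, every Send has its row items paired with its own column items. The pairing has the form (1) for some integer $\delta\in[0,N]$, and this defines a run.

Consider the first test of row $i$. Its cell items must complete pairs of row $i$ formed earlier. Since the coordinates of $y$ sum to zero, there are as many of these cell items as there are such pairs. They therefore complete all of them. Comparing columns gives $B_i+X_i=B_i+y$, so the test is passed and no pair of row $i$ is left waiting. The same argument applies to each later test of the row.

(b) The sets $V_j$ are the initial segments of the list, and each needs at least one bin per column item. As in (a), a run passing the body packs the items of the body into bins that each begin with a column item. Restricting this packing settles every segment within the body. A longer segment contains all $m$ column items, and the whole list fits in $m$ bins. Summing over the edges gives $\underline z=z_0$. □

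## 3. Lower bounds

In *$k$-dimensional Subset Sum*, we are given $a_1,\dots,a_p\in\{0,\dots,D\}^k$, where $D\ge1$, and $g\in\mathbb Z^k$. The question is whether some of the vectors $a_u$ sum to $g$. A sharp exponent requires a routing instance of size nearly linear in $D$. We obtain it by repeated doubling.

**Proposition 5 (encoding of Subset Sum).**
Let $k=(K-3)(M-2)$. From an instance of $k$-dimensional Subset Sum, one can construct in polynomial time a closed program that has a successful run if and only if the instance has a solution. The program has $O(p(k+\log D))$ instructions, all its bounds $N$ are less than $2kD$, and it satisfies the hypothesis of Proposition 4(b).

**Proof.**
Reserve three rows: two work rows $\alpha=0$ and $\beta=1$, and a row $\omega=2$ that absorbs unwanted terms. The other rows are *data rows*. Identify the $k$ coordinates with the pairs $c=(i,j)$, where $i$ is a data row and $2\le j\le M-1$. Coordinate $(i,j)$ will be accumulated as the coefficient of $[1,j]$ in $X_i$. Let $S=2^s$ be the least power of two with $S\ge kD$.

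To *drain* a row, we specify linearly independent vectors of the form $[j,j']$, each with a destination row. We issue one Send with bound $S$ for each vector, and then test the drained row against zero. If the row is a combination of these vectors with integer coefficients in $[0,S]$, exactly one choice passes the test: each term goes in full to its destination.

Two drains double a number. Suppose that $X_\alpha=x[1,2]$ and $X_\beta=0$, with $0\le 2x\le S$. Using

$$[1,2]=[1,3]+[3,4]+[4,2],$$

drain $\alpha$, sending $[1,3]$ and $[4,2]$ to $\beta$ and $[3,4]$ to $\omega$. Now

$$X_\beta=x(e_1-e_3+e_4-e_2)=x[4,1]+2x[1,2]+x[2,3].$$

Drain $\beta$, sending $[1,2]$ to $\alpha$ and the other two vectors to $\omega$. In each drain the vectors are independent, because they are the edges of a path on the columns. The forced outcome is $X_\alpha=2x[1,2]$ and $X_\beta=0$.

The body has one *round* for each $u=1,\dots,p$. Each round starts and ends with $X_\alpha=X_\beta=0$.

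**Step 1. Choice.** $\mathrm{Send}(\omega\to\alpha,[1,2],1)$. Call the chosen value $\xi_u$.

**Step 2. Amplification.** Double $s$ times, so that $X_\alpha=\xi_uS[1,2]$.

**Step 3. Surplus.** $\mathrm{Send}(\alpha\to\omega,[1,2],S-\sum_ca_{uc})$.

**Step 4. Distribution.** For each $c=(i,j)$, issue $\mathrm{Send}(\alpha\to\beta,[1,2],a_{uc})$. Then drain $\beta$, sending $[1,j]$ to row $i$ and, if $j\ne2$, sending $[j,2]$ to $\omega$.

**Step 5. Check.** $\mathrm{Test}(\alpha,0)$.

The bounds of the Sends leaving $\alpha$ in Steps 3 and 4 add up to $S$. Step 5 requires their chosen values to add up to $\xi_uS$. Thus all these values are zero if $\xi_u=0$, and all are at their bounds if $\xi_u=1$. For each value of $\xi_u$ there is exactly one way through the round, and it adds $\xi_ua_{uc}$ to every coordinate $c$.

After the body, test each data row $i$ against $y_i=\sum_{j\ge2}g_{(i,j)}[1,j]$, and test $\omega$ against $-\sum_iy_i$. The program is now closed. The data tests are passed if and only if $\sum_u\xi_ua_u=g$. The last test is then passed too, since the rows sum to zero throughout the body. □

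SETH asserts that for every $\varepsilon>0$ there is a $d$ such that $d$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We use the following theorem of Abboud et al. (2019):

> Under SETH, for every $\varepsilon>0$ there is an $\eta>0$ such that Subset Sum with $p$ positive integers and target $\tau$ cannot be solved in time $O(\tau^{1-\varepsilon}2^{\eta p})$.

**Proposition 6 (main lower bound).**
Consider the problem of deciding whether $z^*=\underline z$, on paths with unit lengths in which each $b(V_j)$ equals the number of weights of $V_j$ exceeding $Q/2$.

(a) Under SETH, for every fixed $Q\ge49$ and $\varepsilon>0$, it cannot be solved in time $O(n^{k(Q)-\varepsilon})$.

(b) It is W[1]-hard with parameter $Q$.

(c) It is NP-hard for every fixed $Q\ge49$, if a stretch of consecutive customers of equal weight is specified by that weight and by their number in binary.

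**Proof.**
By Propositions 4 and 5, $k$-dimensional Subset Sum reduces to this problem with $n=O(pkD(k+\log D))$.

(a) Choose $K$ and $M$ attaining $k=k(Q)\ge3$, and assume $\varepsilon\le1$. Take a Subset Sum instance with $p$ numbers, none exceeding the target $\tau$. We split the numbers into digits in the standard way. Let $D=\lfloor\tau^{1/k}\rfloor+1$. Let $a_u$ be the vector of the $k$ base $D$ digits of the $u$-th number, and let $\tau_1,\dots,\tau_k$ be the digits of $\tau$, least significant first.

A subset sums to $\tau$ if and only if its digit vectors sum to

$$g=(\tau_c+D\gamma_c-\gamma_{c-1})_{c=1,\dots,k}$$

for some carries $\gamma_1,\dots,\gamma_{k-1}\in\{0,\dots,p\}$, where $\gamma_0=\gamma_k=0$. Trying all carries gives $(p+1)^{k-1}$ routing instances, each with $n=O(pD\log D)$. An $O(n^{k-\varepsilon})$ algorithm would thus solve Subset Sum in time

$$p^{O(1)}\,\tau^{1-\varepsilon/k}\log^{O(1)}(2\tau).$$

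This is $O(\tau^{1-\varepsilon/(2k)}2^{\eta p})$ for every $\eta>0$, contradicting the quoted theorem.

(b) We reduce from Multicoloured Clique, which is W[1]-hard in the number $\kappa$ of colours (Fellows et al. 2009). Number the vertices $1,\dots,\nu$. Introduce a coordinate for each colour, each unordered pair of distinct colours, and each ordered pair of distinct colours.

- A vertex $x$ of colour $r$ gives a vector with 1 in coordinate $r$ and $\nu-x$ in each coordinate $(r,r')$.
- An edge $xx'$ with distinct end colours $r,r'$ gives a vector with 1 in $\{r,r'\}$, $x$ in $(r,r')$, and $x'$ in $(r',r)$.

All other entries are zero. The target is $\nu$ on ordered pairs and 1 elsewhere. A solution selects one vertex per colour and one edge per pair of colours, and the ordered pairs force each selected edge to join the selected vertices. Solutions therefore correspond to multicoloured cliques. Take $M=5$ and $K=\kappa^2+3$, padding the vectors with zeros to dimension $3\kappa^2$. Then $Q=10\kappa^2+39$ suffices, and $n$ is polynomial because $D=\nu$.

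(c) Take $K=4$ and $M=5$, and put an ordinary Subset Sum instance in one coordinate. The program has polynomially many instructions. Each produces at most four stretches, whose sizes have polynomially many bits. □

By contrast with (c), bin packing with fixed $Q$ remains polynomial when multiplicities are written in binary, again by Lenstra's theorem.

**Corollary.**
Under SETH, the best exponent of $n$ for fixed $Q$ lies between $Q/2-5\sqrt Q$ and $Q/2+O(1)$. This holds for paths, and for trees whose integer lengths are bounded by a fixed polynomial in $n$.

**Proof.**
By Propositions 2 and 6, it remains to show that $k(Q)>Q/2-5\sqrt Q$. This is trivial for $Q\le100$. For $Q>100$, take $M=\lceil\sqrt{Q+1}/2\rceil\ge5$ and $A=K+1=\lfloor (Q+1)/(2M)\rfloor\ge5$. Then

$$(A-4)(M-2)>\frac{Q+1}2-\frac{Q+1}M-5M+8\ge\frac{Q+1}2-\frac92\sqrt{Q+1}+3>\frac Q2-5\sqrt Q.\qquad\square$$

## 4. Bounded treewidth and identical weights

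We now run $w$ tables on parallel roads, which multiplies the exponent by $w$.

**Proposition 7 (bounded treewidth).**
Under SETH, for fixed $w\ge1$, $Q\ge49$ and $\varepsilon>0$, the CVRP on planar graphs with unit lengths and treewidth at most $w$ cannot be solved in time $O(n^{wk(Q)-\varepsilon})$.

**Proof.**
Let $k=k(Q)$. We reduce $wk$-dimensional Subset Sum to an instance with $O(pD\log 2D)$ vertices. The proof of Proposition 6(a) then applies with $wk$ in place of $k$.

*The program.* Use tables $\lambda=1,\dots,w$, each responsible for $k$ coordinates. Let $S$ be the least power of two with $S\ge wkD$. A new instruction $\mathrm{Pass}(\lambda)$ chooses an integer $\delta\in[0,S]$ and moves $\delta[1,2]$ from row $\alpha$ of table $\lambda$ to row $\alpha$ of table $\lambda+1$. Like a Send, it adds $Se_1$ and $Se_2$ to the respective baselines.

In round $u$, perform Steps 1 to 3 of Proposition 5 in table 1, with the sum in Step 3 taken over all $wk$ coordinates. Then, for $\lambda=1,\dots,w$ in turn, perform Step 4 in table $\lambda$, then $\mathrm{Pass}(\lambda)$ if $\lambda<w$, and then Step 5 in table $\lambda$. Adding the conditions of Step 5 over the tables shows again that the surplus and the distributed amounts total $\xi_uS$. Hence the round adds $\xi_ua_u$ to the coordinates. Both values of $\xi_u$ are feasible, by passing on whatever has not yet been distributed.

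Test the data rows as before. For $\lambda\ge2$, let $f_\lambda$ be the sum of the target coordinates of table $\lambda$, and let $f_1=-\sum_{\lambda\ge2}f_\lambda$. Test row $\omega$ of table $\lambda$ against $f_\lambda[1,2]-\sum_iy_i$, the sum being over the data rows of that table. If all other tests are passed, the net amount passed into table $\lambda$ is $f_\lambda$, so this test is passed too. The test vectors of all the tables sum to zero.

*The graph.* Build a single list as in section 2. For $\mathrm{Pass}(\lambda)$, append $S$ *glued items* of weight $Q-1$ and $S$ of weight $Q-2$. A glued item of weight $Q-j$ is regarded as a column item $j$ permanently paired with a row item $\alpha=0$. Number the list backwards from 1, and call the number of an item its *level*.

Attach to the depot $w$ paths, called *lanes*, each as long as the list. An ordinary item of table $\lambda$ and level $t$ is placed in lane $\lambda$ at distance $t$ from the depot. A glued item of $\mathrm{Pass}(\lambda)$ and level $t$ is placed at a new vertex, adjacent to the vertices at distance $t-1$ in lanes $\lambda$ and $\lambda+1$. Here $t\ge2$, because cell items follow it in the list. All other vertices have weight zero.

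The graph is planar, and the distance of every item from the depot equals its level. Sweeping outwards from the depot, while keeping one vertex of each lane and one additional vertex, gives a path decomposition of width at most $w$.

*Equivalence.* Define $z_0$ as before, counting glued items as column items. Then $z^*\ge z_0$. A successful run gives a solution of length $z_0$, in which the glued items are divided between their two lanes according to (1).

Conversely, consider a solution of length $z_0$. The counting at the start of the proof of Proposition 4 remains valid over all tables together, so every vehicle carries a matched triple. Its route consists of two shortest paths between the depot and its column item. The only shortest path from a lane vertex follows that lane. Hence the ordinary row items are paired within their own Sends, as before, and each such pair finds its cell item later in the same lane.

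A glued item of $\mathrm{Pass}(\lambda)$ finds its single cell item later in lane $\lambda$ or $\lambda+1$; *assign* it to that lane. Suppose that in round $u$ these lanes are assigned $S+x_{u\lambda}$ and $S-x_{u\lambda}$ of the items of $\mathrm{Pass}(\lambda)$, respectively. Put $x_{u0}=x_{uw}=0$.

At the end of round $u$, every row $\alpha$ has been tested since its last change. In lane $\lambda$, the number of pairs of row $\alpha$ listed so far, minus the number of cell items of row $\alpha$ listed so far, is therefore

$$\sum_{u'\le u}(x_{u'\lambda}-x_{u',\lambda-1}).$$

This is nonnegative, because each cell item needs an earlier pair in its lane. These quantities sum to zero over $\lambda$, so all of them vanish. Induction on $u$ and $\lambda$ gives $x_{u\lambda}=0$.

Thus each Pass gives exactly $S$ pairs to each of its two lanes. Their columns have the form (1) with $N=S$, which defines the value $\delta$ of the Pass. The argument of Proposition 4(a) now shows that all tests are passed. □

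The exponent $O(wQ)$ of Becker, Klein and Saulpic is therefore optimal up to a constant factor under SETH. It remains to remove the unequal weights. We use long pendant edges, the device by which Labbé, Laporte and Mercure prevent demands from being split.

**Corollary.**
Proposition 7 remains true when all customers have weight 1, provided integer lengths up to $n$ are allowed. In the same setting, the TCVRP is W[1]-hard with parameter $Q$.

**Proof.**
Take an instance with $n$ vertices and unit lengths. For each customer $v$ of weight $q$, attach a new vertex $v'$ to $v$ by an edge of length $n$. Attach $q$ leaves of weight 1 to $v'$ by unit edges, and give $v$ and $v'$ weight zero. This preserves planarity and treewidth, and multiplies the number of vertices by at most $Q+2$.

Suppose that two or more vehicles serve leaves of $v'$. Removing these leaves from their routes saves at least $4n+2q$, whereas one new vehicle serves them all for at most $2(n-1)+2n+2q$. Hence no optimal solution splits the leaves of any $v'$. The new optimal value is therefore $z^*+\sum_v(2n+2q_v)$, the sum being over the original customers. Apply this transformation to Propositions 7 and 6(b). □
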